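# Relative nuclear discrepancy: a near-optimal bound for single-shot batch active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-shot active learner must choose all its queries before it sees any label. Viering, Krijthe and Loog (2019) bound the expected squared loss on the pool by the training loss plus a multiple of the nuclear discrepancy (ND), assuming a uniformly distributed model error. We replace the ND by a relative version that allows a factor $t$ on the training loss. The resulting bound contains theirs at $t=1$ and also applies to trained models. Our main result is a deterministic greedy learner that makes the remaining term nearly optimal, for every kernel and every pool. For fixed $t>1$ and small $\varepsilon$, about $\frac{t}{t-1}\frac{k}{\varepsilon}$ unweighted queries bring this term to at most $1+\varepsilon$ times the Bayes risk of the best sequential learner with $k$ labels. For Gaussian kernels on bounded domains the term decays faster than any polynomial in the budget $n$, whereas the ND can be of order $1/n$ for every batch. The same queries give an average-case guarantee in the agnostic setting. A lower bound shows that, for large $k$, our budget is within a factor two of the minimax budget for all $t$ and $\varepsilon$, with the optimal leading constant as $\varepsilon\to0$.

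**Keywords** Active learning · Nuclear discrepancy · Generalization bounds · Kernel methods

## 1 Introduction

When annotation is the expensive part of a learning problem, it pays to choose carefully which objects to annotate. In single-shot batch active learning this choice is made once, from unlabeled data alone. A principled approach is to select the batch $\hat Q$ that minimizes a bound on the loss over the pool $\hat P$.

Viering et al. (2019) argue that such a bound should describe an average case. Their main theorem has the form

$$\mathbb E L_{\hat P}(h,f)\le \mathbb E L_{\hat Q}(h,f)+\tau^2\|C_{\hat P}-C_{\hat Q}\|_* .\tag{1}$$

Here $C_{\hat P}$ and $C_{\hat Q}$ are second-moment matrices in feature space and $\|\cdot\|_*$ is the nuclear norm. The error $h-f$ is assumed to be uniform on a ball, with variance $\tau^2$ in each direction.

This leaves three issues. The error of a trained model is generally not uniform. The theorem does not say how small the last term can be made. It also covers only the realizable setting, and its authors ask for probabilistic bounds in the agnostic one.

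The last term of (1) forces the batch to reproduce the proportions of the pool. This is more than generalization requires: if the training loss is small, a fixed multiple of it is small too. We exploit this slack. For every pool, and all $k,n,t$ with $\sqrt k+\sqrt{n/t}<\sqrt n$, we construct a batch of size $n$ with

$$\mathbb E L_{\hat P}(h,f)\le t\,\mathbb E L_{\hat Q}(h,f)+\Big(1+\frac{k}{n-(\sqrt k+\sqrt{n/t})^2}\Big)\tau^2T_k .\tag{2}$$

The quantity $T_k$ is the sum of all but the $k$ largest eigenvalues of $C_{\hat P}$. The error only needs a second moment of at most $\tau^2$ in every direction. Under a rotation-invariant prior with variance $\tau^2$, no learner with $k$ labels has expected loss below $\tau^2T_k$.

### 1.1 Overview and contributions

Section 2 reviews earlier work and Sect. 3 fixes notation. Section 4 examines the existing bound, Sect. 5 presents the new one, and Sect. 6 gives the lower bound. Sections 7 and 8 discuss and conclude. Proofs are in the Appendix. We contribute:

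1. The bound (2), attained by a polynomial-time learner that uses neither weights nor repeated queries (Theorem 2).
2. An average-case bound for the trained model in the agnostic setting (Theorem 3).
3. The minimax budget for bounds of this form, up to a factor two in general and exactly in three limits (Theorem 4).
4. An example in which the ND, maximum mean discrepancy (MMD) and Discrepancy learners need arbitrarily many times more labels than ours (Proposition 2).

**Table 1** The two bounds compared

| | Nuclear discrepancy | Relative nuclear discrepancy |
|---|---|---|
| Model error | Uniform on a ball | Bounded second moments |
| Factor on training loss | $1$ | Any $t$, including $1$ |
| Guarantee for the selected batch | None given | $(1+\varepsilon)\tau^2T_k$ on every pool, for $t>1$ |
| Gaussian kernel, worst pool in a ball of $\mathbb R^d$ | $\Omega(1/n)$ | $\exp(-\Omega(n^{1/d}\log n))$ |
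| Agnostic average-case guarantee | Left open | Theorem 3 |

## 2 Related work

Additive bounds remain the usual basis for representative sampling. Later examples use localized discrepancies (de Mathelin et al. 2022) and entropic optimal transport (Hajal et al. 2026). Experimental design instead optimizes a risk formula for one particular estimator (Yu et al. 2006; Shoham and Avron 2020). Our bound holds simultaneously for all models whose error satisfies the moment condition.

The idea of a factor on the training loss comes from optimistic rates for i.i.d. samples (Srebro et al. 2010). Sharp versions are known for Gaussian features (Zhou et al. 2021). We assume nothing about the distribution of the pool. The matrix quantity that we use, $\operatorname{tr}(C_{\hat P}-tC_{\hat Q})_+$, goes back to quantum hypothesis testing (Helstrom 1969), where it is now called the hockey-stick divergence.

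The closest results concern two extreme cases of (2).

- As $t\to\infty$, the problem becomes column subset selection. Guruswami and Sinop (2012) obtain the factor $1+k/(n+1-k)$ in front of $T_k$, without a bound for finite $t$.
- If $T_k=0$, it becomes one-sided discretization with equal weights. The barrier method of Batson et al. (2012) then yields $t=(1-\sqrt{k/n})^{-2}$; see Chkifa et al. (2026, Proposition 8). Kozyrev and Osinsky (2025) obtain this without repetitions and with $k-1$ in place of $k$. These results need a budget at least as large as the rank of the kernel matrix. For a Gaussian kernel and distinct points, that is the whole pool.

Theorem 2 recovers both extremes, up to these shifts by one, and covers the range between them.

Other work controls related quantities. The dual-set method of Boutsidis et al. (2014) combines a lower spectral bound with a trace bound, but it uses weights and its factor on $T_k$ exceeds two. Chkifa et al. (2026, Corollary 11) give noise-stable worst-case bounds for weighted least squares in a reproducing kernel Hilbert space. Dereziński et al. (2020) bound regularized design criteria through an effective dimension, without a lower spectral bound. Allen-Zhu et al. (2021) obtain spectral bounds with a budget proportional to the ambient dimension.

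Our selection rule adapts the lower barrier of Batson et al. As in Kozyrev and Osinsky, we use a single barrier and average over the unqueried points. Weighting the potential by a covariance matrix, to remove the dimension, is done for the upper barrier by Chkifa et al. The additional step here is to extract the factor $1+\varepsilon$ on $T_k$, at finite $t$, from one regularized potential.

## 3 Setting and notation

Let $K$ be a positive semi-definite kernel with feature map $z$. The pool $\hat P$ is a list of $N$ points, whose values may coincide. A batch $\hat Q$ consists of $n$ different entries of this list. Let $\mathcal H_s$ be the span of the pool features and $r\ge1$ its dimension. Values on the pool depend only on the component of a function in $\mathcal H_s$, so we take all vectors and matrices in this space. Put

$$C=C_{\hat P}=\frac1N\sum_{x\in\hat P}z(x)z(x)^T,\qquad A_{\hat Q}=\sum_{x\in\hat Q}z(x)z(x)^T,\qquad C_{\hat Q}=\frac1nA_{\hat Q}.$$

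The eigenvalues $c_1\ge\dots\ge c_r>0$ of $C$ are the non-zero eigenvalues of the kernel matrix, divided by $N$. We write $T_k=\sum_{i>k}c_i$, which is zero for $k\ge r$.

The mean squared errors of a model $h$ against the labeling function $f$ are $L_{\hat P}(h,f)$ and $L_{\hat Q}(h,f)$. In the realizable setting $u=h-f\in\mathcal H_s$, and these losses equal $u^TCu$ and $u^TC_{\hat Q}u$. Kernel regularized least squares (KRLS) minimizes $L_{\hat Q}(h,f)+\mu\|h\|_K^2$.

We call a random vector $u$ **$\tau$-spread** if $\mathbb E\,uu^T\preceq\tau^2I$. We call it **$\tau$-spherical** if its law is rotation invariant and $\mathbb E\,uu^T=\tau^2I$. The uniform distribution on a ball of radius $\Lambda$ is $\tau$-spherical with $\tau^2=\Lambda^2/(r+2)$.

## 4 Analysis of the existing bound

### 4.1 Nuclear discrepancy bound

Let $\lambda$ be the vector of eigenvalues of $M=C-C_{\hat Q}$. In the setting of Viering et al., the Discrepancy, the MMD and the ND are $4\Lambda^2$ times $\|\lambda\|_\infty$, $\|\lambda\|_2$ and $\|\lambda\|_1$, respectively. The last is denoted by $\mathrm{disc}_N$.

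**Theorem 1** (ND bound; Viering et al. 2019, Theorem 7) *If $u$ is uniform on the ball of radius $2\Lambda$ in $\mathcal H_s$, then*
$$\mathbb E L_{\hat P}(h,f)\le\mathbb E L_{\hat Q}(h,f)+\frac{\mathrm{disc}_N(\hat P,\hat Q)}{r+2}.$$

The last term can decay slowly even on trivial problems. Take a Gaussian kernel and a pool with $2n-1$ copies of $x$ and one other point $x'$. Then $T_2=0$, and two labels determine $f$ on the pool. Yet every batch of size $n$ misses the proportion of $x'$ by $1/(2n)$, which gives $\|\lambda\|_1=\sqrt{1-K(x,x')^2}/n$.

### 4.2 A benchmark for every pool

To judge a bound we need to know what any learner could achieve. The following is a version of a classical average-case lower bound (Traub et al. 1988).

**Proposition 1** (Limit for sequential learners) *Let $f=g+\xi$ on the pool, with $g$ $\tau$-spherical. Let the $\xi(x)$ be uniform on $\{-\eta,\eta\}$ and independent of each other and of $g$. If $\eta>0$, assume that the pool points are distinct. Every learner that queries at most $k$ labels, possibly sequentially, satisfies*
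$$\mathbb E L_{\hat P}(h,f)\ge\tau^2T_k+(1-k/N)\eta^2 .$$

### 4.3 Matching the pool can waste labels

The existing learners can be far from this benchmark.

**Proposition 2** (Cost of matching) *Let $K$ be Gaussian, $m\ge4$ and $N\ge2m+2$. There is a pool of size $N$ with $T_{m+1}=0$ and the following property. Let $f$ be $\tau$-spherical with $\tau>0$. Let a batch of size $n\le N/4$ be chosen by global or greedy minimization of the Discrepancy, the MMD or the ND. Then every model computed from the labels of this batch has $\mathbb E L_{\hat P}(h,f)>\tau^2m/(2N)$.*

On this pool, the learner of the next section reaches zero loss with $2m+2$ labels, however large $N$ is. It suffices to take $k=m+1$ and $t=16$.

## 5 Relative nuclear discrepancy

### 5.1 A bound for every batch

For $t\ge0$ define the **relative nuclear discrepancy**
$$D_t(\hat P,\hat Q)=\operatorname{tr}(C-tC_{\hat Q})_+ ,$$
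the sum of the positive eigenvalues of $C-tC_{\hat Q}$. It charges only for directions that the batch underrepresents by more than a factor $t$.

**Lemma 1** (Relative bound) *For every batch, every $t\ge0$ and every $\tau$-spread error $u$,*
$$\mathbb E L_{\hat P}(h,f)\le t\,\mathbb E L_{\hat Q}(h,f)+\tau^2D_t(\hat P,\hat Q).\tag{3}$$
*For each batch and each $t$, some $\tau$-spread error gives equality. If $f$ is $\tau$-spread, then so is the error of KRLS for every $\mu>0$, and its training loss satisfies $\mathbb E L_{\hat Q}(h,f)\le\tau^2n\mu/4$.*

Since $D_1\le\|\lambda\|_1$, Theorem 1 follows by taking $t=1$ and $\tau^2=4\Lambda^2/(r+2)$. Optimizing (3) over $t$ is therefore never worse. The gain from $t>1$ arises when the training loss is small, provided that we can make $D_t$ small.

### 5.2 The active learner

Fix integers $1\le k<n\le N$ and a real $t>1$ such that $\sqrt k+\sqrt{n/t}<\sqrt n$. Set

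$$\ell=\frac nt,\qquad \varepsilon=\frac{k}{n-(\sqrt k+\sqrt\ell)^2},\qquad a=\sqrt{k\ell},\qquad \delta=\frac{a+\ell}{n},\qquad\gamma=\frac{\varepsilon(a+\ell)T_k}{k}.\tag{4}$$

**Algorithm 1** (Relative ND active learner)

1. Start with $\hat Q_0=\emptyset$.
2. For $j=1,\dots,n$, form $\hat Q_j$ by adding to $\hat Q_{j-1}$ an unqueried point $x$ that minimizes
$$\operatorname{tr}\Big[C\big(A_{\hat Q_{j-1}}+z(x)z(x)^T+\gamma I+(a-j\delta)C\big)^{-1}\Big].$$
3. Request the labels of $\hat Q=\hat Q_n$.

The objective resembles transductive experimental design, with an extra multiple of $C$ whose coefficient moves from $a$ to $-\ell$. All the inverted matrices turn out to be positive definite. One eigendecomposition of the kernel matrix supplies the features, and the Sherman–Morrison formula scores all candidates from one inverse. The total cost is $O(N^3+nNr^2)$ arithmetic operations.

**Theorem 2** (Near-optimal relative ND bound) *For every kernel and every pool, Algorithm 1 returns a batch with*
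$$D_t(\hat P,\hat Q)\le(1+\varepsilon)T_k .$$
*Consequently, for all $\tau$-spread errors,*
$$\mathbb E L_{\hat P}(h,f)\le t\,\mathbb E L_{\hat Q}(h,f)+(1+\varepsilon)\tau^2T_k .$$

**Proof sketch** An averaging argument shows that the objective stays below a fixed threshold. At the end this gives both $\ell C\preceq A_{\hat Q}+\gamma I$ and $\gamma\operatorname{tr}[C(A_{\hat Q}+\gamma I)^{-1}]\le(1+\varepsilon)T_k$. Restricting these two inequalities to the positive eigenspace of $C-tC_{\hat Q}$ bounds $D_t$. The full proof is in Appendix B.4.

For example, $n=16k$ and $t=4$ give $\varepsilon=1/7$. In the other direction, (5) in Appendix A shows that every batch of size $k$ has $D_{t'}\ge T_k$ for all $t'$. Thus our last term is at most $1+\varepsilon$ times the last term of (1) for the best batch of size $k$. By Proposition 1 it is also at most $1+\varepsilon$ times the risk of the best sequential learner with $k$ labels.

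**Corollary 1** (Gaussian kernel) *Let $K$ be Gaussian with bandwidth $\sigma$, and let the pool lie in a ball of radius $R$ in $\mathbb R^d$. If $s\ge1$ is an integer and $16\binom{s-1+d}{d}\le n\le N$, then Algorithm 1 with $t=4$ and $k=\binom{s-1+d}{d}$ gives*
$$D_4(\hat P,\hat Q)\le\frac87\,\frac{(R/\sigma)^{2s}}{s!}.$$

For fixed $d,R,\sigma$ and the largest admissible $s$, this is $\exp(-\Omega(n^{1/d}\log n))$.

### 5.3 Agnostic setting

Like Viering et al., we measure misspecification by the largest deviation on the pool.

**Theorem 3** (Agnostic average-case bound) *Let $f=g+\xi$ on the pool, where $g$ is $\tau$-spread and $\mathbb E\max_{x\in\hat P}\xi(x)^2\le\eta^2$. The function $\xi$ may depend arbitrarily on $g$ and on the batch. Train KRLS with $\mu=\gamma/n$ on the batch of Algorithm 1. Then*
$$\sqrt{\mathbb E L_{\hat P}(h,f)}\le\tau\sqrt{(1+\varepsilon)T_k}+(1+\sqrt t)\,\eta .$$

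If $T_k=0$, then $\mu=0$ and the least squares solution in $\mathcal H_s$ is unique.

With $n=16k$ and $t=4$, the Cauchy–Schwarz inequality and $k/N\le1/16$ give
$$\mathbb E L_{\hat P}(h,f)\le11\big(\tau^2T_k+(1-k/N)\eta^2\big).$$
This matches Proposition 1 up to constants in the budget and the loss, on every pool of distinct points.

## 6 Optimality of the budget

Fix $t>1$ and $\varepsilon>0$. Let $n^*(k)$ be the smallest $n$ such that, for every kernel, every pool with $N\ge n$ contains a batch of size $n$ with $D_t\le(1+\varepsilon)T_k$. By the equality case of Lemma 1, this is the budget that any selection rule needs for the loss bound of Theorem 2. With $\theta=\min\{\varepsilon,\sqrt t-1\}$, define

$$\nu=\frac{1+1/\theta}{1-(1+\theta)/t},\qquad\bar\nu=\left(\frac{t^{-1/2}+\sqrt{1+(1-1/t)/\varepsilon}}{1-1/t}\right)^2 .$$

**Theorem 4** (Minimax budget) *We have*
$$n^*(k)\le\lceil\bar\nu k\rceil\ \text{ for all }k,\qquad\liminf_{k\to\infty}\frac{n^*(k)}k\ge\nu,\qquad\bar\nu\le\frac{2+\theta}{1+\theta}\,\nu<2\nu .$$

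The formulas show that the two constants agree in three limits:

- as $\varepsilon\to0$, both are asymptotic to $t/((t-1)\varepsilon)$;
- as $t\to\infty$, both tend to $1+1/\varepsilon$;
- as $\varepsilon\to\infty$, both tend to $(1-t^{-1/2})^{-2}$.

The last limit means that the condition $\sqrt k+\sqrt{n/t}<\sqrt n$ is asymptotically necessary, even if an arbitrarily large constant is allowed in front of $T_k$.

## 7 Discussion

Our results support the average-case view of Viering et al. A trace criterion is the right one under a second-moment assumption, since (3) is attained. What limits the ND is the choice $t=1$. At that value, the example in Sect. 4.1 shows that no budget guarantees a multiple of $T_k$. At any fixed $t>1$, a budget linear in $k$ does.

Several questions remain. We have not determined the minimax constant between $\nu$ and $\bar\nu$ outside the three limits. Like Theorem 1, our bounds concern the squared loss on the pool, and passing to the population requires a separate generalization bound. The batch depends on the budget, so batches for different budgets need not be nested. Finally, this study is theoretical, and we make no claim about performance on benchmark data.

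## 8 Conclusion

We extended the nuclear discrepancy bound to a relative bound that covers trained models. A greedy single-shot learner brings its last term to within $1+\varepsilon$ of the lower bound for all learners with $k$ labels, on every pool. The selected batch also tolerates misspecification, and for large $k$ its size is minimax optimal up to a factor two.

# Appendix

## A Background theory

### A.1 Matrix facts

We use the following standard results (Bhatia 1997). For symmetric $X$,

$$\operatorname{tr}X_+=\max_{0\preceq W\preceq I}\operatorname{tr}(XW),\qquad T_k=\min_\Pi\operatorname{tr}(C\Pi),\tag{5}$$

where $\Pi$ ranges over orthogonal projections whose null space has dimension at most $k$. Taking for $W$ the projection orthogonal to the features of a batch of size $k$ gives $D_t\ge T_k$.

If $X\preceq Y$, the ordered eigenvalues satisfy the same inequality (Weyl). The vector of ordered singular values is a 1-Lipschitz function of the matrix, from the Frobenius norm to the Euclidean norm (Mirsky).

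### A.2 Gaussian matrices

These facts are needed only for Theorem 4. Let $V$ be an $n\times k$ standard Gaussian matrix, with $k\to\infty$ and $n/k\to\rho\in[1,\infty)$. Let $s_1,\dots,s_k$ be the eigenvalues of $V^TV/n$.

Their expected empirical distribution converges weakly to the Marchenko–Pastur law $\pi_\rho$, whose support is $[(1-\rho^{-1/2})^2,(1+\rho^{-1/2})^2]$. For $y$ below this support, the equation for the Stieltjes transform reads (Bai and Silverstein 2010, Chap. 3)

$$y=\frac1{1+q}-\frac1{\rho q},\qquad\text{where } q=\frac1\rho\int\frac{d\pi_\rho(s)}{s-y}.\tag{6}$$

A $B$-Lipschitz function of a standard Gaussian vector falls $\zeta$ below its mean with probability at most $e^{-\zeta^2/(2B^2)}$. The smallest singular value of an $N\times k$ standard Gaussian matrix, $N\ge k$, is at least $\sqrt N-\sqrt k-\zeta$ with probability at least $1-e^{-\zeta^2/2}$. See Davidson and Szarek (2001) for both.

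## B Proofs

### B.1 Limit for sequential learners (Proposition 1)

Condition on the internal randomness of the learner. Reveal $g(x)$ and $\xi(x)$ separately at each query, which can only help. Let $\mathcal F_i$ be the information after $i$ queries, and let $\Pi_i$ project onto the orthogonal complement of the queried features.

Each query is determined by the earlier answers. Conditioning a rotation-invariant vector on one coordinate leaves its other coordinates rotation invariant. By induction, given $\mathcal F_i$:

- $g$ and $\xi$ are independent, and the unqueried values of $\xi$ are still uniform on $\{-\eta,\eta\}$;
- $(I-\Pi_i)g$ is known, and $\Pi_ig$ is rotation invariant in the range of $\Pi_i$.

Hence $\operatorname{Cov}(g\mid\mathcal F_i)=\chi_i\Pi_i$ for a scalar $\chi_i\ge0$. We set $\chi_i=\chi_{i-1}$ if $\Pi_i=0$. The projection $\Pi_{i+1}$ is $\mathcal F_i$-measurable and $\Pi_{i+1}\preceq\Pi_i$, so
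$$\mathbb E[\chi_{i+1}\mid\mathcal F_i]\operatorname{tr}\Pi_{i+1}=\mathbb E[\|\Pi_{i+1}g\|^2\mid\mathcal F_i]=\chi_i\operatorname{tr}\Pi_{i+1}.$$
Thus $\mathbb E\chi_k=\chi_0=\tau^2$.

The conditional squared error of any prediction is at least the conditional variance. Therefore

$$\mathbb E L_{\hat P}(h,f)\ge\mathbb E[\chi_k\operatorname{tr}(C\Pi_k)]+(1-k/N)\eta^2 ,\tag{7}$$

and (5) completes the proof. ∎

### B.2 Cost of matching (Proposition 2)

Take $N-m$ copies of one common point and $m$ distinct rare points, and put $p=m/N$. As the $m+1$ values move apart, their Gram matrix tends to the identity. The argument below rests on finitely many strict inequalities between quantities that are continuous at this Gram matrix. We may therefore compute with orthonormal features.

For a batch of size $i\le N/4$ with $j$ rare points, the eigenvalues of $M$ are
$$\frac ji-p\ \ (\text{once}),\qquad\frac1N-\frac1i\ \ (j\text{ times}),\qquad\frac1N\ \ (m-j\text{ times}).$$
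Suppose $j\ge pi$, and replace a common point by a rare one. The first eigenvalue becomes $(j+1)/i-p\ge1/i$, which exceeds all the previous absolute eigenvalues. One other absolute eigenvalue grows from $1/N$ to $1/i-1/N$. So all three norms strictly increase.

Common points are always available, since $N-m\ge n$. A global minimizer therefore has fewer than $pn+1$ rare points. A greedy learner adds a rare point at step $i$ only if it holds fewer than $pi$ of them, so it obeys the same bound.

Since $pn+1\le m/4+1\le m/2$, more than $m/2$ rare points remain unqueried. The projection $\Pi$ orthogonal to the batch thus has $\operatorname{tr}(C\Pi)>m/(2N)$. For a fixed batch and $\eta=0$, the right side of (7) is $\tau^2\operatorname{tr}(C\Pi)$. Finally, $r=m+1$ gives $T_{m+1}=0$. ∎

### B.3 Relative bound (Lemma 1)

We have $\mathbb E[L_{\hat P}-tL_{\hat Q}]=\operatorname{tr}[(C-tC_{\hat Q})\mathbb E\,uu^T]$, so (3) follows from (5). Equality holds if $\mathbb E\,uu^T$ is $\tau^2$ times the projection onto the positive eigenspace of $C-tC_{\hat Q}$.

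The KRLS error is $u=-\mu(C_{\hat Q}+\mu I)^{-1}f$. Hence $\mathbb E\,uu^T\preceq\tau^2\mu^2(C_{\hat Q}+\mu I)^{-2}\preceq\tau^2I$. The bound on the training loss follows because $C_{\hat Q}$ has rank at most $n$ and $\mu^2s/(s+\mu)^2\le\mu/4$ for $s\ge0$. ∎

### B.4 Near-optimal relative ND bound (Theorem 2, Corollary 1)

Put $S_0=\gamma I+aC\succ0$ and $\varphi=1/\delta-1$. From (4) we get $n=k/\varepsilon+(a+\ell)(1+k/a)$, so

$$\varphi=\frac ka+\frac{k}{\varepsilon(a+\ell)}>0 .\tag{8}$$

If $T_k>0$, the last term equals $T_k/\gamma$, and

$$\operatorname{tr}(CS_0^{-1})=\sum_i\frac{c_i}{\gamma+ac_i}\le\frac ka+\frac{T_k}\gamma=\varphi .\tag{9}$$

If $T_k=0$, the trace is $r/a\le k/a$, so it is again at most $\varphi$.

**Lemma 2** (One greedy step) *Let $\hat Q$ have $j<N$ points, and put $A=A_{\hat Q}$ and $S=S_0+A-j\delta C$. Suppose that $S\succ0$ and $\operatorname{tr}(CS^{-1})\le\varphi$. Then $B=S-\delta C\succ0$, and some unqueried feature $z$ satisfies $\operatorname{tr}[C(B+zz^T)^{-1}]\le\varphi$.*

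**Proof** The trace assumption implies $C\preceq\varphi S$. Since $\delta\varphi<1$, we get $B\succ0$.

Let $\Phi=\operatorname{tr}(CB^{-1})$. If $\Phi\le\varphi$, every candidate works. Otherwise put
$$\Delta=\Phi-\varphi>0,\qquad W=B^{-1}CB^{-1},\qquad\omega=\operatorname{tr}(WC).$$
By the Sherman–Morrison formula,
$$\operatorname{tr}[C(B+zz^T)^{-1}]=\Phi-\frac{z^TWz}{1+z^TB^{-1}z}.$$
It is therefore enough to prove

$$\sum_{x\in\hat P\setminus\hat Q}z(x)^TWz(x)\ge\Delta\sum_{x\in\hat P\setminus\hat Q}\big(1+z(x)^TB^{-1}z(x)\big).\tag{10}$$

Let $b_i$ be the eigenvalues of $C^{1/2}B^{-1}C^{1/2}$. Then $\Phi=\sum b_i$, $\omega=\sum b_i^2$ and $\operatorname{tr}(CS^{-1})=\sum b_i/(1+\delta b_i)$. The Cauchy–Schwarz inequality gives $\Phi^2\le\varphi(\Phi+\delta\omega)$, that is,

$$\delta\omega\ge\Phi\Delta/\varphi .\tag{11}$$

Next,
$$S_0^{-1}-2B^{-1}+B^{-1}S_0B^{-1}=(S_0^{-1}-B^{-1})S_0(S_0^{-1}-B^{-1})\succeq0 .$$
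Taking the trace against $C$ and using $\operatorname{tr}(CS_0^{-1})\le\varphi$ gives $\operatorname{tr}(WS_0)\ge2\Phi-\varphi$. Since $A=B-S_0+(j+1)\delta C$ and $\operatorname{tr}(WB)=\Phi$,
$$\operatorname{tr}(WA)\le(j+1)\delta\omega-\Delta .$$

The left side of (10) equals $N\omega-\operatorname{tr}(WA)$. Using $1/\delta=1+\varphi$, then (11), and then $\Phi>\varphi$ and $j\le N-1$, we obtain

$$\begin{aligned}N\omega-\operatorname{tr}(WA)&\ge\big(N(1+\varphi)-j-1\big)\delta\omega+\Delta\\&\ge\Delta\Big(N\Phi+(N-j-1)\frac\Phi\varphi+1\Big)\\&\ge\Delta(N\Phi+N-j).\end{aligned}$$

The sum on the right of (10) is at most $N-j+N\Phi$. This proves (10). ∎

By induction, Algorithm 1 is well defined and its minimal objective is at most $\varphi$ at every step. Write $A=A_{\hat Q_n}$. Since $a-n\delta=-\ell$,

$$A+\gamma I-\ell C\succ0,\qquad\operatorname{tr}\big[C(A+\gamma I-\ell C)^{-1}\big]\le\varphi .\tag{12}$$

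In particular, $G=(A+\gamma I)^{-1}$ exists.

**Lemma 3** (Trace estimate) $\gamma\operatorname{tr}(CG)\le(1+\varepsilon)T_k$.

**Proof** If $T_k=0$, then $\gamma=0$ and there is nothing to prove. Otherwise $r>k$. Let $w_1\ge\dots\ge w_r>0$ be the eigenvalues of $C^{1/2}GC^{1/2}$. By (12) and (8), $\ell w_i<1$ and
$$\sum_i\frac{w_i}{1-\ell w_i}\le\frac ka+\frac{T_k}\gamma .$$

Put $X=\sum_{i\le k}w_i$ and $Y=\sum_{i>k}w_i$. Since $C^{1/2}GC^{1/2}\preceq C/\gamma$, Weyl's inequality gives $Y\le T_k/\gamma$.

Let $F(x)=x/(1-\ell x/k)$ on $[0,k/\ell)$, and let $X_0=k/(a+\ell)$, so that $F(X_0)=k/a$. Apply Jensen's inequality to the first $k$ terms and bound each other term from below by $w_i$. This gives
$$F(X)+Y\le F(X_0)+T_k/\gamma .$$

If $X>X_0$, then $F'\ge1$ yields $X+Y\le X_0+T_k/\gamma$. If $X\le X_0$, the same inequality follows from $Y\le T_k/\gamma$. Multiply by $\gamma$ and use $\gamma X_0=\varepsilon T_k$. ∎

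**Proof of Theorem 2** Note that $tC_{\hat Q}=A/\ell$. If $T_k=0$, then (12) gives $C\prec A/\ell$, so $D_t=0$. Now assume $T_k>0$ and $D_t>0$.

Choose an orthonormal basis $E=(e_1,\dots,e_m)$ of the positive eigenspace of $C-A/\ell$ such that $E^TAE$ is diagonal. Put $\alpha_i=e_i^TAe_i\ge0$ and $\beta_i=e_i^TCe_i$. Then
$$D_t=\sum_i(\beta_i-\alpha_i/\ell).$$

The matrix $G^{-1/2}E(E^TG^{-1}E)^{-1}E^TG^{-1/2}$ is an orthogonal projection. Hence
$$G\succeq E(E^TG^{-1}E)^{-1}E^T=\sum_i\frac{e_ie_i^T}{\alpha_i+\gamma}.$$

By (12), $\ell\beta_i\le\alpha_i+\gamma$. It follows that
$$\gamma\operatorname{tr}(CG)\ge\sum_i\frac{\gamma\beta_i}{\alpha_i+\gamma}=\sum_i\Big(\beta_i-\frac{\alpha_i\beta_i}{\alpha_i+\gamma}\Big)\ge D_t .$$
Lemmas 3 and 1 finish the proof. ∎

**Proof of Corollary 1** Center the ball at the origin and expand
$$K(x,x')=e^{-(\|x\|^2+\|x'\|^2)/(2\sigma^2)}\sum_{j\ge0}\frac{(x^Tx')^j}{\sigma^{2j}j!}.$$
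The terms with $j<s$ form a kernel of rank at most $k$. The remainder is positive semi-definite. Its diagonal entry at $x$ is the probability that a Poisson variable with mean $\|x\|^2/\sigma^2$ is at least $s$, which is at most $(R/\sigma)^{2s}/s!$. This number therefore bounds $T_k$. Finally, $n\ge16k$ and $t=4$ give $\varepsilon\le1/7$. ∎

### B.5 Agnostic bound (Theorem 3)

Let $Z$ have the batch features as rows, so that $A=Z^TZ$. Let $\xi_Q$ be the vector of values of $\xi$ on the batch. The KRLS solution is $h=GZ^T(Zg+\xi_Q)$, and so
$$h-g=-\gamma Gg+GZ^T\xi_Q .$$

For the first term, $\gamma G^2\preceq G$ and Lemma 3 give
$$\mathbb E\|\gamma C^{1/2}Gg\|^2\le\tau^2\gamma^2\operatorname{tr}(CG^2)\le(1+\varepsilon)\tau^2T_k .$$

For the second term, $\ell C\preceq G^{-1}$ and $ZGZ^T\preceq I$ give
$$\|C^{1/2}GZ^T\xi_Q\|^2\le\frac{\xi_Q^TZGZ^T\xi_Q}\ell\le\frac{\|\xi_Q\|^2}\ell\le t\max_{x\in\hat P}\xi(x)^2 .$$

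Now apply the triangle inequality to $h-f=(h-g)-\xi$, in the $L^2$ norm over the prior and the pool. ∎

### B.6 Minimax budget (Theorem 4)

**Upper bound.** The number $\sqrt{\bar\nu}$ is the positive root of $x^2-(1+x/\sqrt t)^2=1/\varepsilon$. Hence $n\ge\bar\nu k$ is equivalent to
$$n-(\sqrt k+\sqrt{n/t})^2\ge k/\varepsilon ,$$
and Theorem 2 gives $n^*(k)\le\lceil\bar\nu k\rceil$.

Moreover, $(\sqrt k+\sqrt{n/t})^2\le(1+1/\theta)k+(1+\theta)n/t$. Since $\theta\le\varepsilon$, the displayed inequality holds at the real value
$$\frac nk=\frac{1+2/\theta}{1-(1+\theta)/t}=\frac{2+\theta}{1+\theta}\,\nu .$$
This proves the comparison of $\bar\nu$ with $\nu$.

**Lower bound.** Write $n=n^*(k)$ and suppose that $n/k\to\rho<\nu$ along a subsequence. A pool of $k$ orthonormal features shows that $n\ge k$, so $\rho\ge1$. We construct, for large $k$ in the subsequence, a pool on which every batch of size $n$ fails.

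*Step 1: choice of constants.* The concave function $x/(1+x)-x/t$ is maximal at $x=\sqrt t-1$. Its maximum over $(0,\varepsilon]$ is therefore attained at $\theta$, and equals $1/\nu<1/\rho$. Consequently
$$J(x):=\frac1{1+x}-\frac1{\rho x}<\frac1t\qquad\text{for }0<x\le\varepsilon .$$
The function $J$ is continuous and tends to $-\infty$ at zero. So we can choose $b\in(0,1)$ close to one such that, with $y=b/t$,

$$J(x)<y\ \text{ for }0<x\le\varepsilon/b,\qquad y\ne(1-\rho^{-1/2})^2 .\tag{13}$$

*Step 2: vectors for which all batches look alike.* Let $N=n^3$, and draw $v_1,\dots,v_N$ independently from $\mathcal N(0,I_k)$. For an index set $Q$ of size $n$, let $V_Q$ have rows $v_j^T$, $j\in Q$. Let $s_i(Q)$ be the eigenvalues of $V_Q^TV_Q/n$.

Fix $\zeta>0$ and a compactly supported Lipschitz function $\psi$ on $[0,\infty)$. We claim that, with probability tending to one, all $Q$ simultaneously satisfy

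$$\frac1N\sum_{j\notin Q}v_jv_j^T\succeq bI,\qquad\frac1k\sum_i\psi(s_i(Q))\ge\int\psi\,d\pi_\rho-2\zeta .\tag{14}$$

For the first claim, the smallest eigenvalue of $N^{-1}\sum_jv_jv_j^T$ is at least $1-o(1)$, and $\max_j\|v_j\|^2\le2k$, both with probability tending to one. Removing $n$ terms then costs at most $2kn/N=o(1)$.

For the second claim, let $B$ be a Lipschitz constant of $\sigma\mapsto\psi(\sigma^2)$. By Mirsky's inequality, the average in (14) is a $B/\sqrt{nk}$-Lipschitz function of $V_Q$. Its mean tends to $\int\psi\,d\pi_\rho$. For large $k$, a given $Q$ therefore fails with probability at most $\exp(-\zeta^2nk/(2B^2))$. There are at most $\exp(3n\log n)$ sets $Q$, so a union bound proves the claim.

*Step 3: the case $y>(1-\rho^{-1/2})^2$.* Choose $\psi\ge0$ supported in $[0,y)$ with $\int\psi\,d\pi_\rho>0$, and take $\zeta$ small. Fix vectors satisfying (14) and use them as the pool, with the linear kernel. Then $T_k=0$.

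Every batch has a unit eigenvector $w$ with $w^TC_{\hat Q}w<y$. Hence $w^T(C-tC_{\hat Q})w>b-ty=0$, and $D_t>0$. This contradicts the definition of $n$.

*Step 4: the case $y<(1-\rho^{-1/2})^2$.* The number $q$ in (6) satisfies $J(q)=y$, so (13) gives $bq>\varepsilon$.

Choose $\psi$ to vanish on $[0,y]$, to lie between $0$ and $1/(s-y)$ for $s>y$, and to equal $1/(s-y)$ on the support of $\pi_\rho$. For small $\zeta$ and large $k$, we can fix vectors satisfying (14) such that every $Q$ has

$$1-\frac nN+\frac bn\sum_{i:\,s_i(Q)>y}\frac1{s_i(Q)-y}>1+\varepsilon .\tag{15}$$

Use the linear kernel and the pool $x_j=(\kappa v_j,e_j)\in\mathbb R^k\times\mathbb R^N$, where the $e_j$ are now coordinate vectors and $\kappa$ is large. Appending an identity block is a familiar device in lower bounds for column selection (Guruswami and Sinop 2012; Boutsidis et al. 2014). We extend all matrices by zero outside $\mathcal H_s$, which changes neither $T_k$ nor $D_t$. Projecting onto the second block in (5) gives $T_k\le1$.

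Fix a batch with index set $Q$. Let $w_i$ be orthonormal eigenvectors of $V_Q^TV_Q/n$, with eigenvalues $s_i$. For each $s_i>y$ put $\beta_i=1-y/s_i$ and
$$u_i=\Big(\frac{w_i}\kappa,\ -\beta_i\sum_{j\in Q}(v_j^Tw_i)e_j\Big).$$
These vectors are mutually orthogonal, and $\|u_i\|^2=\kappa^{-2}+\beta_i^2ns_i$.

The value $u_i^Tx_j$ equals $v_j^Tw_i$ for $j\notin Q$ and $(1-\beta_i)v_j^Tw_i$ for $j\in Q$. By (14),
$$\frac{u_i^T(C-tC_{\hat Q})u_i}{\|u_i\|^2}\ge\frac{b-ty^2/s_i}{\kappa^{-2}+\beta_i^2ns_i}=\frac{b\beta_i}{\kappa^{-2}+\beta_i^2ns_i}\ \longrightarrow\ \frac{b}{n(s_i-y)}\qquad(\kappa\to\infty).$$

The $N-n$ unit vectors $(0,e_j)$ with $j\notin Q$ are orthogonal to each other and to the $u_i$. On each of them, the quadratic form of $C-tC_{\hat Q}$ equals $1/N$.

Apply (5) with the projection onto the span of all these vectors. As $\kappa\to\infty$, the lower limit of $D_t$ is at least the left side of (15). There are finitely many batches, so one value of $\kappa$ gives $D_t>1+\varepsilon\ge(1+\varepsilon)T_k$ for all of them. This again contradicts the definition of $n$. ∎

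## References

Allen-Zhu, Z., Li, Y., Singh, A., & Wang, Y. (2021). Near-optimal discrete optimization for experimental design: A regret minimization approach. *Mathematical Programming*. arXiv:1711.05174.

Bai, Z., & Silverstein, J. W. (2010). *Spectral analysis of large dimensional random matrices* (2nd ed.). Springer.

Batson, J., Spielman, D. A., & Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 1704–1721.

Bhatia, R. (1997). *Matrix analysis*. Springer.

Boutsidis, C., Drineas, P., & Magdon-Ismail, M. (2014). Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 43(2), 687–717.

Chkifa, A., Dolbeault, M., Krieg, D., & Ullrich, M. (2026). Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces* (Vol. I, pp. 317–366).

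de Mathelin, A., Deheeger, F., Mougeot, M., & Vayatis, N. (2022). Discrepancy-based active learning for domain adaptation. In *ICLR*. arXiv:2103.03757.

Dereziński, M., Liang, F., & Mahoney, M. W. (2020). Bayesian experimental design using regularized determinantal point processes. In *AISTATS*. arXiv:1906.04133.

Guruswami, V., & Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. In *SODA*. arXiv:1104.1732.

Hajal, R., Besançon, M., & Malick, J. (2026). Low-budget active learning through entropic optimal transport. arXiv:2610.01199.

Helstrom, C. W. (1969). Quantum detection and estimation theory. *Journal of Statistical Physics*, 1, 231–252.

Kozyrev, I., & Osinsky, A. (2025). Subset selection for matrices in spectral norm. arXiv:2507.20435.

Shoham, N., & Avron, H. (2020). Experimental design for overparameterized learning with application to single shot deep active learning. arXiv:2009.12820.

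Srebro, N., Sridharan, K., & Tewari, A. (2010). Smoothness, low noise and fast rates. In *NIPS*.

Traub, J. F., Wasilkowski, G. W., & Woźniakowski, H. (1988). *Information-based complexity*. Academic Press.

Viering, T. J., Krijthe, J. H., & Loog, M. (2019). Nuclear discrepancy for single-shot batch active learning. *Machine Learning*, 108(8–9), 1561–1599.

Yu, K., Bi, J., & Tresp, V. (2006). Active learning via transductive experimental design. In *ICML* (pp. 1081–1088).

Zhou, L., Koehler, F., Sutherland, D. J., & Srebro, N. (2021). Optimistic rates: A unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.
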